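# Fixed-Parameter Approximation of Multicommodity Demand Flow in Trees with Small Solution Load

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicommodity Demand Flow in Trees, also known as unsplittable flow on trees, is fixed-parameter tractable in the maximum number of input flows at a node. Guo and Niedermeier asked what happens if only the flows of a solution are counted. Let $\mathrm{opt}_k$ be the best profit of a solution with at most $k$ flows at every node. For arbitrary demands, capacities, and profits, we give two fixed-parameter algorithms with parameters $k$ and $\varepsilon$. The first achieves profit $(1-\varepsilon)\,\mathrm{opt}_k$ and exceeds the capacities by a factor of at most $1+\varepsilon$. The second achieves $(1/4-\varepsilon)\,\mathrm{opt}_k$ and respects the capacities. Earlier results of this kind required unit profits and a bound on the total number of routed flows.

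Neither relaxation in the first algorithm can be dropped. Reaching the optimal profit is W[$t$]-hard for all $t$, even with unit demands and slightly enlarged capacities. Under the Exponential Time Hypothesis, no parameterized approximation scheme respects the capacities, even if the parameter is the solution size. Such a scheme does exist if the number of distinct demands or the maximum length of a flow is an additional parameter.

**Keywords.** Graph algorithms, unsplittable flow, fixed-parameter tractability, parameterized approximation, resource augmentation.

## 1 Introduction

In a selection problem, the set of requests may be far more congested than any set that can be accepted. A parameter that measures the solution can then be small although its counterpart for the input is huge. We consider this situation for Multicommodity Demand Flow in Trees (MDFT), where one selects a most profitable set of flows subject to the edge capacities of a tree network. Sect. 2 gives the formal definitions.

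Call the maximum number of flows at a node the *load* of a set of flows. Guo and Niedermeier [11] proved that MDFT is fixed-parameter tractable in the load of the input, and they asked about the load $k$ of a solution. This parameter is a weak restriction: a solution of load two may contain arbitrarily many flows, with demands and profits of all orders of magnitude. Exact fixed-parameter algorithms are by now known to be unlikely, even on paths [8,18]. The fixed-parameter approximation algorithms known for trees [16] need unit profits and take the size of the whole solution as the parameter.

We show that small solution load suffices for approximation. In fixed-parameter time, one can come within $1-\varepsilon$ of the best solution of load $k$ if the capacities may be exceeded by a factor of $1+\varepsilon$, and within $1/4-\varepsilon$ if they may not. Both results come from a reduction of solution load to input load. We discard flows until the input load is polylogarithmic for fixed $k$ and $\varepsilon$, while keeping a good solution. Two hardness results then show that, under standard assumptions, neither the loss in profit nor the excess in capacity can be removed from the first result.

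## 2 Problem Definition and Previous Results

An instance of MDFT and its objective are as follows.

**Input:** A tree $T=(V,E)$ with positive integer edge capacities $c(e)$, and a collection $F$ of flows. A flow $f$ has two distinct endpoints, joined by the path $P_f$, a positive integer demand $d(f)$, and a positive rational profit $p(f)$.

**Task:** Find a set $S\subseteq F$ of maximum total profit $p(S)$ that is *routable*, meaning that on each edge $e$ the demands of the flows of $S$ sum to at most $c(e)$.

Let $n:=|V|$ and $m:=|F|$, and let $N$ be the length of the input in binary. The *load* of $S$ is $\max_{v\in V}|\{f\in S: v\in P_f\}|$. We write $\mathrm{opt}_k$ for the maximum profit of a routable set of load at most $k$. This is the overall optimum whenever some optimal solution has load at most $k$. Our algorithms use $\mathrm{opt}_k$ as a benchmark, and their output may have larger load.

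MDFT is MaxSNP-hard already for unit demands and profits [9]. Constant-factor approximations are known for unit demands and when no demand exceeds the smallest capacity [5,9]; see [13] for recent progress. For general instances, the best published polynomial-time ratio that we know of is $O(\log^2 N)$ [4]. Paths admit a polynomial-time approximation scheme [10].

On the parameterized side, MDFT can be solved in $O(2^L mn)$ time if $F$ has load $L$ [11]. On paths, it is W[1]-hard in the solution size [18] and in the maximum capacity [8]. Either result implies W[1]-hardness in the solution load. Wiese [18] gave a parameterized approximation scheme for unit profits on paths. The work closest to ours is by Martínez-Muñoz and Wiese [16], who treat trees with unit profits and take the solution size as the parameter. They obtain a fixed-parameter 5-approximation. They also obtain the optimal profit if the capacities may be slightly enlarged, or if the number of distinct demands is a further parameter.

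A set of $k$ flows has load at most $k$. Hence Theorem 5 below improves their ratio of 5 to $4+\varepsilon$, while admitting arbitrary profits and solutions of unbounded size. Their other two tractability results follow from Theorems 5 and 6 by choosing $\varepsilon<1/k$. Theorem 8 shows that, under the Exponential Time Hypothesis (ETH), Wiese's scheme does not extend to trees.

## 3 The Algorithm

We first collect three tools. We then describe how the input is thinned out, and prove that a good solution survives. The last subsection contains the hardness results.

### 3.1 Agreements and Basic Tools

We delete every flow that is not routable on its own. We root $T$ and write $T[v]$ for the subtree at $v$. A node counts as its own ancestor, and lca denotes the lowest common ancestor. The *apex* of a flow is the highest node of its path. The depth of an edge is the depth of its lower end.

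As in [11], we make $T$ binary by inserting edges of infinite capacity, using a balanced binary tree below each node with many children. This preserves routability, does not increase the load of any set, and lengthens paths by a factor of $O(\log N)$. Logarithms are binary unless indicated otherwise. We will use the elementary bound

$$(\log N)^x\le (2x)^xN\qquad (x\ge 1).\tag{1}$$

The first tool is the dynamic program of [11], restricted to small subsets.

**Lemma 1** *If $F'\subseteq F$ has load at most $L$, then a most profitable routable subset of $F'$ of load at most $2k$ can be found in $(L+1)^{O(k)}N^{O(1)}$ time.*

**PROOF.** Let $F'_v$ be the set of flows of $F'$ through $v$. For $A\subseteq F'_v$ with $|A|\le 2k$, let $D_v(A)$ be the best profit of a set of flows meeting $T[v]$ that obeys the capacities and the load bound inside $T[v]$ and intersects $F'_v$ in $A$. Then

$$D_v(A)=p(A)+\sum_{w\text{ child of }v}\ \max_{A'}\bigl(D_w(A')-p(A\cap A')\bigr).$$

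Here $A'$ ranges over the sets for which $A'\cap F'_v=A\cap F'_w$ and this common part fits on the edge $vw$. □

The second tool cuts the tree into pieces of small value. The node weights are the dual solution in Frank's algorithm for chordal graphs [7].

**Lemma 2** *In polynomial time, one can compute node weights $y\ge0$ with $y(V)\le\mathrm{opt}_k$ and $y(P_f)\ge p(f)$ for all $f\in F$, and for any rational $\tau>0$ a set $M_\tau\subseteq V$, such that the following hold.*

1. *$|M_\tau|\le 2y(V)/\tau$.*
2. *Every component $Z$ of $T-M_\tau$ has $y(Z)\le2\tau$ and is joined to the rest of $T$ by at most two edges, its boundary edges.*
3. *For every integer $\lambda\ge1$ we have $M_{\lambda\tau}\subseteq M_\tau$. Each component of $T-M_{\lambda\tau}$ contains $O(\lambda)$ nodes of $M_\tau$ and $O(\lambda)$ components of $T-M_\tau$.*

**PROOF.** Going bottom-up, let $y(v)\ge0$ be the least value for which $y(P_f)\ge p(f)$ holds for all flows with apex $v$. Now go top-down. Whenever $y(v)>0$ and no chosen flow contains $v$, choose a flow with apex $v$ and $y(P_f)=p(f)$. An earlier flow that met $T[v]$ would contain $v$, so the chosen flows are node-disjoint. They cover all nodes of positive weight. Thus they form a routable set of load at most one and profit $y(V)$.

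Partition $[0,y(V))$ into consecutive half-open intervals of lengths $y(v)$, taking the nodes in preorder. Mark a node if its interval contains a positive multiple of $\tau$. Let $M_\tau$ be the closure of the marked nodes under lca. Taking this closure at most doubles the size of a set, which gives (1).

Let $Z$ be a component with top node $u$. If two edges led downward out of $Z$, then the lca of their lower ends would lie in both $Z$ and $M_\tau$. Hence $Z=T[u]$, or $Z=T[u]-T[z]$ for one node $z$. So $Z$ consists of at most two runs of the preorder. The interval of a run contains no positive multiple of $\tau$ and has length at most $\tau$. This gives (2).

The inclusion in (3) is immediate. A component of $T-M_{\lambda\tau}$ consists of at most two runs of weight at most $\lambda\tau$ each, so it has at most $2\lambda$ nodes marked for $\tau$. Its nodes in $M_\tau$ lie in the lca-closure of these nodes together with its node $z$, if there is one. There are thus $O(\lambda)$ of them. Since $T$ is binary, deleting them leaves $O(\lambda)$ components. □

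The third tool chooses a few flows exactly, without rounding their demands. We need it for slightly more general objects. Consider any rooted tree with capacities in $\{0,1,\dots\}\cup\{\infty\}$. An *$r$-spider* $f$ has a demand $d(f)$, an apex of depth $a(f)$, and feet $x_1(f),\dots,x_r(f)$ in the subtree of the apex. Its *arms* are the paths from the apex to the feet. They must be edge-disjoint and may have no edges. The spider places its demand on all edges of its arms. A flow is thus an $r$-spider for every $r\ge2$.

Write $f\preceq g$ if $d(f)\le d(g)$ and $a(f)\ge a(g)$. A list of spiders is *monotone* if any two of its members are comparable. A *transversal* of several lists takes one spider from each list so that the chosen spiders are distinct and together routable.

**Lemma 3** *Suppose we are given a tree with $O(N)$ nodes and at most $r$ monotone lists drawn from a set of at most $N$ $r$-spiders. In $(r\log N)^{O(r^4)}N^{O(1)}$ time, one can compute a family of at most $(r\log N)^{O(r^4)}$ transversals with the following property: for every transversal $(f_i^*)$, the family contains some $(f_i)$ with $f_i\preceq f_i^*$ for all $i$.*

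The proof uses heavy paths [17] to bring the capacity constraints into a form that can be solved by elimination, as for the constraints on ordered domains of Jeavons and Cooper [14].

**PROOF.** *Tests.* A *test* is a triple $(X,Y,\varphi)$ of two node sets and a map from $X$ to nodes, such that $\mathrm{lca}(x,x')$ is an ancestor of $\varphi(x)$ for all $x\in X$ and $x'\in Y$. It is *exact* for $(x,x')$ if $x\in X$, $x'\in Y$, and $\varphi(x)=\mathrm{lca}(x,x')$. We construct $O(\log^2N)$ tests such that every pair of nodes, in one of its two orders, has an exact test.

If one node is an ancestor of the other, let $X$ and $Y$ contain all nodes and let $\varphi$ be the identity. For the other pairs, declare at each inner node one edge to a child with a largest subtree *heavy*. All other edges are *light*. A path from the root has $O(\log N)$ light edges. Number the edges from 1. Let $\ell_j(x)$ be the number of the $j$th light edge on the path from the root to $x$, or 0 if there is no such edge.

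For an index $j$, a bit position $b$, and a bit $\beta$, define a test as follows. The set $X$ contains the nodes $x$ for which $\ell_j(x)\neq0$ and bit $b$ of $\ell_j(x)$ is $\beta$. The set $Y$ contains the nodes $x'$ for which bit $b$ of $\ell_j(x')$ is not $\beta$. The node $\varphi(x)$ is the upper end of edge $\ell_j(x)$. This is a test, because the root path of $x'\in Y$ cannot contain edge $\ell_j(x)$: it would be the $j$th light edge of that path too.

If neither of two nodes is an ancestor of the other, their root paths leave their lca by different edges. One of these edges is light, say the $j$th light edge of $x$. Then $\ell_j(x)\ne\ell_j(x')$, and a differing bit gives an exact test.

*Capacity constraints.* For a tuple $(f_i)$, index the arms by pairs $(i,j)$. For a nonempty set $A$ of indices, let $z_A$ be the lca of the corresponding feet, and put

$$d_A:=\sum_{(i,j)\in A}d(f_i),\qquad a_A:=\max_{(i,j)\in A}a(f_i).$$

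Let $\gamma(z,t)$ be the least capacity of an edge of depth greater than $t$ on the root path of $z$, or $\infty$ if there is none. This value does not decrease when $t$ grows or when $z$ is replaced by an ancestor. The edges considered in $\gamma(z_A,a_A)$ are exactly those common to all arms in $A$. So a tuple of distinct spiders is routable if and only if $d_A\le\gamma(z_A,a_A)$ for all $A$.

*Guessing.* Fix a transversal $(f_i^*)$ and number the spiders. We guess:

- for any two members of the transversal, a bit position in which their numbers differ, and the two bits;
- for any two arms, possibly equal, an order of the two and a test that is exact for their feet in this order;
- an ordering of these pairs of arms by nondecreasing depth of the lca of their feet.

There are $(r\log N)^{O(r^4)}$ guesses. For each guess, delete from each list the spiders that have a wrong bit or a foot outside a prescribed set $X$ or $Y$. All remaining tuples consist of distinct spiders.

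For a set $A$, take the first pair of arms from $A$ in the guessed ordering. Let $(i,j)$ be the first arm of this pair and $\varphi$ the map of its test. We call $i$ the *owner* of $A$ and impose the condition

$$d_A\le\gamma\bigl(\varphi(x_j(f_i)),\,a_A\bigr).\tag{2}$$

For every remaining tuple, $z_A$ is an ancestor of $\varphi(x_j(f_i))$, so the conditions (2) imply routability. For the correct guess and the tuple $(f_i^*)$, these two nodes coincide, since the lca of a set is the highest lca of two of its members. Hence $(f_i^*)$ satisfies all conditions (2).

*Elimination.* Sort each list by $\preceq$, and let $(f_i)$ be the tuple of first members. If some condition (2) fails, delete the first member of the owner's list and repeat. Stop when a list is empty, or when all conditions hold. In the latter case, output the tuple. This takes $2^{O(r^2)}N^{O(1)}$ time per guess.

For the correct guess, no $f_i^*$ is ever deleted from list $i$. Indeed, as long as all of them are present, $f_i\preceq f_i^*$ holds for every $i$. Suppose that the owner $i$ of $A$ has $f_i=f_i^*$. Compared with their values for $(f_i^*)$, the left side of (2) is no larger and the right side is no smaller, so the condition holds. The process therefore outputs a transversal as required. □

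### 3.2 Sparsification Algorithm

Let $0<\varepsilon<1/4$, and put

$$\delta:=1/\lceil16/\varepsilon\rceil,\qquad Q:=k/\delta,\qquad K:=Q^{1/\delta}.$$

We describe three variants together. Variant A handles arbitrary instances. Variant B assumes at most $s$ distinct demands. Variant C assumes that every flow has at most $h$ edges in the original tree.

**Step 1: Bands.** Delete the flows of profit below $\delta p_{\max}/m$, where $p_{\max}$ is the largest profit. Scale the profits so that the remaining ones lie in $[1,m/\delta]$. Following the shifting technique [1], choose a residue $j$ modulo $1/\delta$ and delete the flows with $\lfloor\log_Qp(f)\rfloor\equiv j$. The algorithm tries every $j$ and keeps the best result.

The remaining flows fall into $B=O(\log N)$ nonempty *bands*. A band has its profits in an interval $[W,KW/Q)$, where $W$ is a power of $Q$, and we call it band $W$. All flows of lighter bands have profit below $W/Q$.

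**Step 2: Zones and blocks.** Apply Lemma 2. For band $W$ we define:

- its *zones*, the components of $T-M_{W/Q}$;
- its *cells*, the zones together with the single nodes of $M_{W/Q}$;
- its *blocks*, the components of $T-M_{BKW}$.

Delete all flows of band $W$ that meet $M_{BKW}$. Each remaining flow lies in a block of its band, and each block is a union of $O(BKQ)$ cells of that band. If a zone has two boundary edges, its *spine* is the path joining them inside the zone. Otherwise the spine is empty. Lemma 2 gives two facts.

**(Z1)** A cell of one band is contained in a cell of each heavier band, and a zone is contained in a zone.

**(Z2)** No flow of band $W$ or heavier lies inside a zone $Z$ of band $W$, since $y(Z)\le 2W/Q<W$.

By (Z2), the endpoints of a flow lie in two different cells of its band. These are its *end cells*, and those that are zones are its *end zones*. The *hull* of the flow is the union of its path and its end cells.

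**Step 3: Types and signatures.** The *type* of a flow $f$ of band $W$ consists of $W$, the two end cells, and $\lfloor p(f)/(\delta W)\rfloor$. In Variant B it also includes the demand, and in Variant C the depth of the apex.

**(Z3)** Flows of the same type have the same hull and use the same edges, apart from edges inside their end zones. The profit of each is at least $1-\delta$ times that of any other.

In Variant C, the flows with given end cells share an edge and have length $O(h\log N)$, so their apexes have $O(h\log N)$ different depths. In all variants, a block therefore has $(\mu K\log N)^{O(1)}$ types, where $\mu$ is $1$, $s$, or $h$ in Variant A, B, or C.

A *signature* consists of a band, one of its blocks, a sequence of at most $K$ types of this band and block, and an integer $t_Z\ge0$ for every end zone $Z$ of these types. An edge $e$ inside such a zone has *residual capacity* $c(e)-t_Z$ if it lies on the spine, and $c(e)$ otherwise. We require all residual capacities to be nonnegative. In Variant A we also require that all types of the signature ending in a zone $Z$ leave it by the same boundary edge. The end of this edge in $Z$ is the *gate* of $Z$.

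A tuple of distinct flows *fits* the signature if it has the prescribed types and obeys the residual capacities inside the end zones. The fitting tuples are the transversals in an instance of Lemma 3 with $r=2K$, where the $i$th list holds the flows of the $i$th type:

- In Variants B and C, use $T$ with the residual capacities inside the end zones and infinite capacities elsewhere. The lists are monotone because the demand or the apex depth is constant on each.
- In Variant A, take only the end zones, with their residual capacities, and join their gates to a new root by edges of infinite capacity. If a listed flow meets one of these zones, it either ends there or follows the spine. In both cases its part in the zone is a path starting at the gate. So the flow becomes a $2K$-spider whose apex is the root, and the lists are monotone.

To *process* a signature means to apply Lemma 3 in this way and collect all flows that occur in the output.

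**Step 4: Rounds.** In Variant B, process every signature in which each $t_Z$ is a sum of at most $2k$ demand values, with repetitions allowed. Let $F'$ be the set of collected flows.

In Variants A and C, start with $F_0:=\emptyset$ and perform $R$ rounds, where $R=R(k,\varepsilon)$ is given by Lemma 4 below. Round $\rho$ processes every signature in which each $t_Z$ is the total demand of at most $2k$ flows of $F_{\rho-1}$ that use two boundary edges of $Z$. The empty sum is allowed. The set $F_\rho$ consists of $F_{\rho-1}$ and the collected flows. Finally, let $F':=F_R$.

**Step 5: Dynamic programming.** Apply Lemma 1 to $F'$.

### 3.3 Main Result

For a set $S$ of flows remaining after Step 2, let $G(S)$ be the graph on $S$ in which two flows are adjacent if their hulls share a node. A *cluster* is a connected component of the subgraph induced by a single band. Every cluster lies in one block of its band.

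**Lemma 4** *There is a computable $R=R(k,\varepsilon)$ with the following property. For some residue $j$, the flows remaining after Step 2 include a routable set $S$ with $p(S)\ge(1-15\delta)\,\mathrm{opt}_k$ such that*

1. *no hull of a flow of $S$ meets an end zone of a flow of $S$ from a heavier band;*
2. *every node lies in the hulls of at most $2k$ flows of $S$;*
3. *every cluster has at most $K$ flows;*
4. *every path in $G(S)$ has at most $R$ vertices.*

**PROOF.** Start with a routable set $S$ of load at most $k$ and profit $\mathrm{opt}_k$. We only delete flows, which preserves each of the four properties once it holds.

The flows of very small profit account for at most $\delta p_{\max}\le\delta\,\mathrm{opt}_k$. For some $j$, the shifting also costs at most $\delta\,\mathrm{opt}_k$. In band $W$, Step 2 costs at most

$$k\cdot\frac{2y(V)}{BKW}\cdot\frac{KW}{Q}=\frac{2\delta\,y(V)}{B}.$$

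So Steps 1 and 2 together cost at most $4\delta\,\mathrm{opt}_k$.

*Property 1.* For every $f\in S$, say of band $W$, and every end zone $Z$ of $f$, delete all flows of lighter bands whose hull meets $Z$. By (Z1), the path of such a flow meets $Z$ as well. The flows inside $Z$ have total profit at most $k\,y(Z)\le2\delta W$, since $p(g)\le y(P_g)$ and the load is at most $k$. The others use a boundary edge. There are at most $2k$ of them, each of profit below $W/Q$, which adds at most $2\delta W$. The cost is thus at most $8\delta\,p(f)$ for each $f$, and at most $8\delta\,\mathrm{opt}_k$ in total.

*Property 2.* If a node $v$ lies in no end zone of a flow of $S$, then it lies in at most $k$ hulls. Otherwise, let $Z$ be such an end zone containing $v$, from the heaviest possible band $W$. Let $g\in S$ have $v$ in its hull. By Property 1, $g$ belongs to band $W$ or a heavier one. By the choice of $W$, either $v\in P_g$ or $Z$ is an end zone of $g$. So $P_g$ meets $Z$, and by (Z2) it uses a boundary edge of $Z$. There are at most $2k$ such flows.

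*Property 3.* Consider a band $W$ with $q$ flows in $S$, all initially *active*. While more than $K$ flows are active, take a deepest node $v$ such that $T[v]$ contains the hulls of more than $K$ active flows. Delete the at most $2k$ active flows whose hull contains $v$, and deactivate the other flows whose hull lies in $T[v]$.

Each child subtree of $v$ contains at most $K$ of the newly deactivated hulls, and the hulls that remain active avoid $T[v]$. Hence all clusters end up with at most $K$ flows. There are at most $q/K$ iterations, so the cost is at most $2k\cdot(q/K)\cdot KW/Q=2\delta qW$. Summed over the bands, this is at most $2\delta\,\mathrm{opt}_k$.

*Property 4.* Hulls are subtrees, so $G(S)$ has treewidth less than $2k$ by Property 2. We use a result of Dvořák and Sereni [6, Theorem 28 and Lemma 5]: for all positive integers $t$ and $a$ there is a computable $b(t,a)$ such that every graph of treewidth at most $t$ with nonnegative vertex weights has a vertex set of at most a $1/a$ fraction of the weight whose deletion leaves treedepth at most $b(t,a)$. A graph of treedepth at most $b$ has no path on $2^b$ vertices. So Property 4 holds with $R:=2^{b(2k,1/\delta)}$, at a cost of at most $\delta\,\mathrm{opt}_k$.

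The total cost is at most $(4+8+2+1)\delta\,\mathrm{opt}_k$. □

**Theorem 5** *Let $k\ge1$ and $0<\varepsilon<1/4$. A routable set with at most $2k$ flows on every edge can be computed deterministically with the following guarantees, where $g$ denotes a computable function.*

- **(A)** *For every instance: profit at least $(1/4-\varepsilon)\,\mathrm{opt}_k$, in $g(k,\varepsilon)\,N^{O(1)}$ time.*
- **(B)** *If there are at most $s$ distinct demands: profit at least $(1-\varepsilon)\,\mathrm{opt}_k$, in $(2s)^{(k/\varepsilon)^{O(1/\varepsilon)}}N^{O(1)}$ time.*
- **(C)** *If every flow has at most $h$ edges: profit at least $(1-\varepsilon)\,\mathrm{opt}_k$, in $g(k,\varepsilon,h)\,N^{O(1)}$ time.*

**PROOF.** Take $j$ and $S$ from Lemma 4. In Variant A, let every end zone choose one of its boundary edges, independently and uniformly at random. Keep only the flows that leave each of their end zones by the chosen edge. Each flow is kept with probability at least $1/4$. Fix an outcome that keeps at least a quarter of the profit, and call the resulting set $S$ again.

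We replace the flows of $S$, cluster by cluster, with flows of $F'$ of the same types. By (Z3), such replacements preserve the hulls, the graph $G(S)$, Properties 1–4, and the edges by which flows leave their end zones.

*Flows from other clusters.* Let $C$ be a cluster, let $Z$ be an end zone of one of its flows, and let $f\in S\setminus C$ meet $Z$. The flow $f$ is not from a lighter band, by Property 1. It is not from the same band, as it would then belong to $C$. So it is from a heavier band. If $f$ had an endpoint in $Z$, then by (Z1) one of its end zones would contain $Z$, contrary to Property 1. Hence $f$ uses two boundary edges of $Z$, and inside $Z$ it uses exactly the spine. By Property 2, there are at most $2k$ such flows. Let $t_Z$ be their total demand. The types of $C$ and the numbers $t_Z$ form a signature, and $C$ fits it because $S$ is routable.

*Exchange.* If this signature is processed, Lemma 3 yields a fitting tuple $C'$ in which each flow has at most the demand of its counterpart in $C$. No flow of $C'$ lies in $S\setminus C$, because flows of $S$ of the same type belong to the same cluster. The set $(S\setminus C)\cup C'$ is routable. Inside the end zones of $C$, this holds because $C'$ fits. Any other edge is used by a new flow exactly if it was used by its counterpart, so the total demand on it does not grow.

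*Order of the exchanges.* In Variant B, every signature that arises in this way is processed. For Variants A and C, define the *rank* of $C$ as the maximum length of a sequence of clusters that ends in $C$, in which consecutive clusters are adjacent in $G(S)$ and the bands become strictly lighter. Clusters are connected and disjoint, so a sequence of length $\rho$ gives a path with at least $\rho$ vertices. All ranks are therefore at most $R$.

Exchange the clusters in order of increasing rank. We claim that a cluster $C$ of rank $\rho$ can be replaced by flows of $F_\rho$. The flows that define its numbers $t_Z$ belong to adjacent heavier clusters, which have smaller rank. By induction, these flows already lie in $F_{\rho-1}$. So the current signature of $C$ is processed in round $\rho$, which proves the claim.

We end with a routable subset of $F'$ whose load is at most $2k$ by Property 2. By (Z3), the exchanges lose at most a $\delta$ fraction of the profit. Step 5 thus finds profit at least $(1-16\delta)\,\mathrm{opt}_k\ge(1-\varepsilon)\,\mathrm{opt}_k$ in Variants B and C, and at least a quarter of this in Variant A.

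*Running time.* Suppose that each $t_Z$ has at most $U$ possible values in some round. Then a block has $(\mu UK\log N)^{O(K)}$ signatures. Each contributes $(K\log N)^{O(K^4)}$ flows, all inside the block, and a node lies in at most $B$ blocks. So the round raises the load of the collected flows by at most $(\mu UK\log N)^{O(K^4)}$. Its running time has the same bound, multiplied by $N^{O(1)}$.

In Variant B we have $U\le(s+1)^{2k}$, so $F'$ has load at most $(sK\log N)^{K^{O(1)}}$. In Variants A and C we have $U\le(L+1)^{2k}$, where $L$ is the load of $F_{\rho-1}$. By induction, $F'$ then has load at most $(\mu K\log N)^{K^{O(R)}}$. The claimed times follow from Lemma 1, inequality (1), and $K=(k/\varepsilon)^{O(1/\varepsilon)}$. □

We now remove the restriction on the demands in (B). Grouping by order of magnitude is a standard device when capacities may be exceeded; compare [3,16].

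**Theorem 6** *Let $k\ge1$ and $0<\varepsilon<1/4$. For every instance of MDFT, one can compute in $2^{(k/\varepsilon)^{O(1/\varepsilon)}}N^{O(1)}$ time a set of profit at least $(1-\varepsilon)\,\mathrm{opt}_k$ that is routable when all capacities are multiplied by $1+\varepsilon$.*

**PROOF.** Delete the flows for which $\lfloor\log_Qd(f)\rfloor$ lies in one residue class modulo $1/\delta$, trying all classes. For some class, this costs at most $\delta\,\mathrm{opt}_k$. The other flows form groups with demands in intervals $[\Delta,K\Delta/Q)$.

Within each group, lower every demand $d$ to the least demand of the group with the same value of $\lfloor d/(\delta\Delta)\rfloor$. At most $K$ distinct demands remain, and each true demand is at most $1+\delta$ times the lowered one. Apply Theorem 5(B) with error $\delta$ to each group separately, with the full capacities, and output the union. Its profit is at least $(1-\delta)^2\,\mathrm{opt}_k$.

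Consider an edge $e$, and let $[\Delta,K\Delta/Q)$ be the interval of the highest group that uses $e$ in the output. This group places demand at most $(1+\delta)c(e)$ on $e$, and $\Delta\le c(e)$. The $i$th group below it has demands less than $\Delta/Q^i$ and at most $2k$ flows on $e$. So the lower groups add at most $2k\Delta\sum_{i\ge1}Q^{-i}\le4\delta\,c(e)$. The total is at most $(1+5\delta)c(e)\le(1+\varepsilon)c(e)$. □

### 3.4 Both Relaxations Are Necessary

Both reductions start from binary constraint satisfaction (CSP). Variables take values in $\{1,\dots,q\}$, and each constraint lists the allowed pairs of values for two variables.

We first show that the loss of profit in Theorem 6 is needed. The reduction uses the gadget of Garg, Vazirani, and Yannakakis [9].

**Theorem 7** *MDFT with parameter $k$ is W[$t$]-hard for every $t$, even if all demands and profits are 1, every routable set has load at most $k$, and multiplying the capacities by any factor in $[1,3/2)$ creates no new routable set.*

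**PROOF.** Consider binary CSP in which the variables are arranged in layers of size $\kappa$, with at most one constraint per pair of variables, and with constraints only within a layer or between consecutive layers. With parameter $\kappa$, this is W[$t$]-hard for every $t$, since it contains Chained Multicolored Clique [2].

We first translate an instance into a system of *choices*. Each choice has a list of *options*, and each option is a set of two *elements*. The task is to pick one option from every choice so that the picked options are pairwise disjoint. An option written with one element is padded with a new element of its own.

Let $z$ be a variable with $\Delta\le3\kappa$ constraints. For each value $a$, create elements $s^z_{a,0},\dots,s^z_{a,\Delta}$ and $u^z_{a,1},\dots,u^z_{a,\Delta}$. There are three kinds of choices.

1. For each $z$ and $a<q$, the options are $\{s^z_{a,0}\}$ and $\{s^z_{a+1,0}\}$.
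2. For each $z$, $a$, and $1\le i\le\Delta$, the options are $\{s^z_{a,i-1}\}$ and $\{s^z_{a,i},u^z_{a,i}\}$.
3. For a constraint that is the $i$th of $z$ and the $i'$th of $z'$, the options are $\{u^z_{a,i},u^{z'}_{b,i'}\}$ for the allowed pairs $(a,b)$.

In a solution, the choices of the first kind occupy $s^z_{a,0}$ for all values $a$ but one. Assign this value to $z$. For every other value $a$, induction on $i$ shows that the choices of the second kind occupy all $s^z_{a,i}$ and $u^z_{a,i}$ with $i\ge1$. The choices of the third kind then certify that all constraints are satisfied. Conversely, given a satisfying assignment, leave $s^z_{a,0}$ free of choices of the first kind for the assigned value $a$. Use the first option of the second kind for this value, and the second option for all other values. The choices of the third kind can then use the assigned pairs.

The tree has a *skeleton* with edges of capacity $m$, which never restrict a solution. It consists of a path with one node per layer and, for each variable $z$, a path $w^z_1,\dots,w^z_q$ hanging from the node of its layer. Every choice becomes a node attached to the skeleton by an edge of capacity 2. It is attached to $w^z_a$ for the first two kinds, and to the layer node of $z$ for the third. Every element becomes a leaf with an edge of capacity 1. The elements $s^z_{a,i}$ and $u^z_{a,i}$ are attached to $w^z_a$, and a padding element is attached to the same skeleton node as its choice.

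For each option $\{x,x'\}$, the choice node gets a child by an edge of capacity 2. This child gets two leaves by edges of capacity 1. There are three flows: one between the two leaves, one from the first leaf to $x$, and one from the second leaf to $x'$.

An option contributes at most two flows to a routable set, and it contributes two only if both of its outgoing flows are routed. At most one option per choice can do this. So the profit is at most the number of options plus the number of choices. If this bound is reached, the options that contribute two flows are disjoint and solve the choice system. Conversely, a solution of the choice system reaches the bound if we route the outgoing flows of the picked options and the inner flows of all others.

In any routable set, a node outside the skeleton carries at most two flows, and each choice sends at most two flows into the skeleton. Each skeleton node can be reached by the flows of only $O(\kappa^2)$ choices. So we may take $k=O(\kappa^2)$. Finally, the only restrictive capacities are 1 and 2, and their integer parts do not change under a factor in $[1,3/2)$. □

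Next we show that the excess in capacity is needed. As in Wiese's reduction for paths [18], we trade the length of a flow against its demand. In a tree, every check can be made local, and this preserves a gap.

**Theorem 8** *Assume ETH. There is an $\varepsilon_0>0$ such that, for no computable $g$, an algorithm with running time $g(k)N^{O(1)}$ can distinguish instances of MDFT with optimum $k$ from those with optimum at most $(1-\varepsilon_0)k$. This holds even if all profits are 1, the tree has $k$ leaves, and every routable set has at most $k$ flows.*

**PROOF.** Guruswami et al. [12] proved that ETH implies the Parameterized Inapproximability Hypothesis. With the standard degree reduction by expanders (see [15]), this gives constants $\eta>0$ and $\Delta_0$ with the following property. For binary CSP in which each variable occurs in at least one and at most $\Delta_0$ constraints, no algorithm that is fixed-parameter in the number of variables distinguishes satisfiable instances from those in which every assignment violates at least an $\eta$ fraction of the constraints.

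Take such an instance with $\ell$ constraints. For each constraint on variables $u$ and $v$, add a variable $w$ with domain $\{qa+b:(a,b)\text{ is allowed}\}$ and the inequalities

$$qu+v-w\le0,\qquad -qu-v+w\le0.$$

They can be satisfied by a value of $w$ exactly if the values of $u$ and $v$ satisfy the constraint. All values lie in $[1,U]$ with $U:=q^2+q$. Each variable $z$ occurs in at most $\Delta:=2\Delta_0$ *terms* $\lambda z$, where $|\lambda|\le q$. Put $M:=4(\Delta+2)qU$ and $\Gamma:=\Delta M$.

*The tree.* For each inequality, the root has a child, joined by an edge of capacity $3M$. This child has one leaf for each of the three terms, with edges of capacity $3M/2$.

For each variable $z$, a path hangs from the root. It consists of a segment $\sigma_+$, then a segment $\sigma_-$, and then a last edge of capacity $2\Gamma$. The nodes of each segment have positions $-U,\dots,U$, increasing away from the root. The edges of $\sigma_+$ have capacity $\Gamma+\nu M+M/2$, where $\nu$ is the number of terms of $z$ with a negative coefficient. The edges of $\sigma_-$ have capacity $2\Gamma+M/2$. Below the last edge are two *guard leaves*, one for each sign, with edges of capacity $\Gamma+M/2$.

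*The flows.* Each leaf belongs to a variable $z$ and is the start of one flow for every value $x$ in the domain of $z$.

- At the leaf of a term $\lambda z$ with sign $\theta$, the flow has demand $M+\lambda x$ and ends at position $-\theta x$ of the segment $\sigma_\theta$ of $z$.
- At the guard leaf of sign $\theta$, the flow has demand $\Gamma-\theta x$ and also ends at position $-\theta x$ of $\sigma_\theta$.

Let $k$ be the number of leaves. There are $6\ell$ terms and at most $3\ell$ variables, so $k\le12\ell$. The edge at a leaf admits any one of its flows, but no two. Hence a routable set has at most $k$ flows.

Consider a set with at most one flow per leaf. Call $z$ *complete* if all its leaves are served, and let $x_+$ and $x_-$ be the values of its two guard flows. On a segment edge, the total demand differs by at most $(\Delta+2)qU=M/4$ from the nominal total, which counts $M$ per term flow and $\Gamma$ per guard flow. The nominal total is a multiple of $M$, so it alone decides whether the capacity is respected.

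Let $z$ be complete. Its negative term flows cross all of $\sigma_+$, its positive guard flow crosses all of $\sigma_-$, and its term flows together have nominal demand at most $\Gamma$. It follows that an edge of $\sigma_\theta$ is overloaded exactly if it carries both the guard flow and a term flow of sign $\theta$. The capacities on the path of $z$ are therefore respected if and only if

$$\theta x\ge\theta x_\theta\ \text{ for every term flow of sign $\theta$ and value $x$},\qquad\text{and}\qquad x_-\le x_+.\tag{3}$$

The second condition comes from the last edge.

Given a satisfying assignment, take at every leaf the flow of the assigned value. Then (3) holds, and the edge of each inequality carries $3M+\sum\lambda x\le3M$. So $k$ flows are routable.

Conversely, suppose that a routable set has more than $(1-\varepsilon_0)k$ flows. Then fewer than $\varepsilon_0k$ variables are incomplete. Give each complete variable its value $x_+$, and the others arbitrary values. By (3), we have $\lambda x_+\le\lambda x$ for each term flow of value $x$ of a complete variable. If all three variables of an inequality are complete, its edge of capacity $3M$ gives $\sum\lambda x\le0$, so the assignment satisfies the inequality. Each incomplete variable affects at most $\Delta_0$ of the original constraints. Thus fewer than $12\Delta_0\varepsilon_0\ell$ constraints are violated, and $\varepsilon_0:=\eta/(12\Delta_0)$ proves the theorem. □

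In particular, under ETH no algorithm finds a routable $(1-\varepsilon)$-approximation for all $\varepsilon>0$ in time $g(k,\varepsilon)N^{g'(\varepsilon)}$, whether $k$ is the load or the size of an optimal solution.

## 4 Conclusion

With the solution load as parameter, MDFT has a fixed-parameter approximation scheme if the capacities may be exceeded slightly, and a constant-factor approximation if they may not. Under ETH, the best fixed-parameter ratio with exact capacities is a constant greater than 1, and it is at most 4 in the limit. Theorem 5(B) also gives approximation schemes with exact capacities in two natural settings: weighted unit-demand flows parameterized by the solution load, and general flows parameterized by the maximum capacity and the maximum degree. Exact solution is hard in both, by Theorem 7 and by [8].

We have not determined the best ratio. In our algorithm, the factor 4 arises only from choosing one boundary edge in each end zone, so an improvement could come from handling zones that are entered from both sides. The dependence on the parameters is also large, especially in Variants A and C. It remains open whether Theorem 6 holds with running time $2^{O(k)}N^{O(1)}$ for every fixed $\varepsilon$.

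## References

[1] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1):153–180, 1994.

[2] H. L. Bodlaender, C. Groenland, J. Nederlof, and C. M. F. Swennenhuis. Parameterized problems complete for nondeterministic FPT time and logarithmic space. In *Proc. of 62nd FOCS*, 2021.

[3] P. Bonsma, J. Schulz, and A. Wiese. A constant-factor approximation algorithm for unsplittable flow on paths. *SIAM Journal on Computing*, 43(2):767–799, 2014.

[4] C. Chekuri, A. Ene, and N. Korula. Unsplittable flow in paths and trees and column-restricted packing integer programs. In *Proc. of 12th APPROX*, volume 5687 of LNCS, pages 42–55, 2009.

[5] C. Chekuri, M. Mydlarz, and F. B. Shepherd. Multicommodity demand flow in a tree and packing integer programs. *ACM Transactions on Algorithms*, 3(3):27, 2007.

[6] Z. Dvořák and J.-S. Sereni. On fractional fragility rates of graph classes. *Electronic Journal of Combinatorics*, 27(4), 2020. Numbering as in arXiv:1907.12634.

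[7] A. Frank. Some polynomial algorithms for certain graphs and hypergraphs. In *Proc. of 5th British Combinatorial Conference*, pages 211–226, 1976.

[8] R. Ganian, M. Rocton, and D. Unterberger. The parameterized complexity landscape of the unsplittable flow problem. arXiv:2410.16964, 2024.

[9] N. Garg, V. V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18(1), 1997.

[10] F. Grandoni, T. Mömke, and A. Wiese. A PTAS for unsplittable flow on a path. In *Proc. of 54th STOC*, 2022.

[11] J. Guo and R. Niedermeier. A fixed-parameter tractability result for multicommodity demand flow in trees. *Information Processing Letters*, 97(3):109–114, 2006.

[12] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Parameterized Inapproximability Hypothesis under ETH. In *Proc. of 56th STOC*, 2024. arXiv:2311.16587.

[13] E. Harb. Improved integrality gap for multicommodity flow on trees. arXiv:2609.07949, 2026.

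[14] P. G. Jeavons and M. C. Cooper. Tractable constraints on ordered domains. *Artificial Intelligence*, 79(2):327–339, 1995.

[15] D. Lokshtanov, M. S. Ramanujan, S. Saurabh, and M. Zehavi. Parameterized complexity and approximability of directed odd cycle transversal. In *Proc. of 31st SODA*, 2020.

[16] T. Martínez-Muñoz and A. Wiese. FPT and FPT-approximation algorithms for unsplittable flow on trees. In *Proc. of 29th ESA*, volume 204 of LIPIcs, pages 67:1–67:15, 2021.

[17] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391, 1983.

[18] A. Wiese. A $(1+\varepsilon)$-approximation for unsplittable flow on a path in fixed-parameter running time. In *Proc. of 44th ICALP*, volume 80 of LIPIcs, article 67, 2017.
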